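\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\CC{\mathbb C}\def\DD{\mathbb D}
\def\F{\mathcal F}\def\eps{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Stochastic Gradient Descent at All Step Sizes:\\ A Sharp Sampling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many runs of Stochastic Gradient Descent (SGD) are needed to recover its output at every step size. The objective is strongly convex, and the stochastic gradients are analytic and have more than two moments. For an accuracy $\eps\to0$, we construct at most $(2/\pi^2+o(1))\log^2(1/\eps)$ step sizes and explicit interpolation weights. With probability tending to one, the runs at these step sizes reproduce the $n$-th iterate to within $\eps$, simultaneously for all step sizes from zero up to any fixed point of the contraction range. The design does not depend on the loss or the dimension, and the bound is uniform in $n$. For $n\ge\eps^{-2}$, the constant $2/\pi^2$ is optimal among linear methods for every problem with nonzero gradient noise. We also find the leading term for smaller $n$. Adaptive and nonlinear use of the runs does not improve the constant in the Gaussian location model, and no gradient algorithm improves the order $\log^2(1/\eps)$ in high dimension. The proofs extend geometric moment contraction to complex step sizes.

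\medskip
\noindent\textbf{\textit{Keywords:}} stochastic gradient descent, geometric moment contraction, derivative process, step-size path, rational interpolation, Kolmogorov width
\end{abstract}

\section{Introduction}

Let $\theta^*$ minimize a strongly convex function $G(\theta)=\EE[g(\theta,X)]$ on $\RR^d$. From a fixed point $\theta_0$ and independent copies $X_1,X_2,\ldots$ of $X$, Stochastic Gradient Descent (SGD) with step size $\gamma$ computes
\begin{equation}\label{eq_sgd}
\theta_k(\gamma)=\theta_{k-1}(\gamma)-\gamma\nabla g(\theta_{k-1}(\gamma),X_k),\qquad \theta_0(\gamma)=\theta_0 .
\end{equation}
When all step sizes receive the same observations, $\gamma\mapsto\theta_n(\gamma)$ is a random curve in $\RR^d$. We call it the \emph{step-size path}. A sweep over learning rates evaluates this curve at finitely many points and pays one run for each. The goal of this paper is to find how many points determine the whole curve, including its random fluctuations.

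A single step size is well understood. The iterates form a Markov chain that fluctuates on the scale $\gamma^{1/2}$ (Pflug, 1986; Dieuleveut et al., 2020). Finitely many coupled runs have been studied for Richardson--Romberg extrapolation (Sheshukova et al., 2025; Keslin and Wu, 2026). Li, Lou, Richter and Wu (2026) proposed to recover the entire path from a few runs. They established geometric moment contraction (GMC; Wu and Shao, 2004) for \eqref{eq_sgd}, constructed stationary first and second derivative processes in $\gamma$, and observed numerically that a spline with six interior knots fits the path closely. They did not bound the interpolation error, and we are not aware of such a bound elsewhere.

We give a sharp answer for analytic losses. Put
\begin{equation}\label{eq_Nstar}
N^*(\eps,n)=\frac{2}{\pi^2}\Big\{\log^2\frac1\eps-\log_+^2\frac{1}{\eps\sqrt n}\Big\},
\end{equation}
and let $b$ be any step size inside the contraction range of Li et al.\ (2026). We construct $N=N^*(\eps,n)+o(\log^2(1/\eps))$ step sizes $\gamma_j$ and scalar weights $w_j(\gamma)$, depending only on $\eps$, $n$ and $b$, such that
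\begin{equation}\label{eq_goal}
\sup_{0\le\gamma\le b}\Big|\theta_n(\gamma)-\sum_{j=1}^N w_j(\gamma)\,\theta_n(\gamma_j)\Big|\le\eps
\end{equation}
with probability tending to one as $\eps\to0$. Conversely, for \emph{every} problem with nonzero gradient noise, \eqref{eq_goal} requires $N^*(\eps,n)-o(\log^2(1/\eps))$ runs, even if the step sizes and weights are tailored to that problem. Hence, for $n\ge\eps^{-2}$, the minimal number of runs is
\begin{equation}\label{eq_law}
\Big(\frac{2}{\pi^2}+o(1)\Big)\log^2\frac1\eps .
\end{equation}
The dimension, the condition number, the noise distribution and the nonlinearity of the gradient do not enter the leading term.

The approximation theory behind \eqref{eq_law} is classical. A holomorphic function on the right half-plane that behaves like $z^{1/2}$ at zero can be interpolated with root-exponential accuracy on exponentially clustered nodes (Newman, 1964; Ganelius, 1979; Tanaka et al., 2018; Trefethen et al., 2021), and our main nodes are those of Ganelius. The difficulty is that the step-size path need not be such a function. SGD contracts only on average. One unfavourable stretch of observations can create a complex singularity close to the real axis, and nothing keeps the domain of analyticity from shrinking as $n$ grows. Restarting the chain in the recent past removes old singularities, but the restart time must depend on $\gamma$, which destroys analyticity. We use instead a rational taper of the noise, which restarts every step size at its own memory length and is holomorphic in $\gamma$. The tapered run is extremely close to SGD. With high probability it extends to a sector of opening almost $\pi$, which we prove by controlling its derivative process on the boundary of the sector. Both the upper and the lower bound follow from this continuation.

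The closest results of a similar kind concern regularization paths. Grid methods need a power of $1/\eps$ points (Ndiaye et al., 2019), while Dong et al.\ (2025) obtain polylogarithmic cost when the path of exact minimizers is assumed to be analytic. Those paths are deterministic. The step-size path is produced by $n$ random nonlinear maps, and its regularity has to be proved uniformly in $n$.

\textit{Contributions.} (i) We continue SGD holomorphically in the step size under contraction in the mean. As a by-product, the stationary path is infinitely differentiable (Section~\ref{sec_cont}). (ii) We prove the sampling theorem \eqref{eq_goal}, which also covers the base learning rate of any fixed schedule (Section~\ref{sec_upper}). (iii) We prove the matching lower bound for every noisy problem, and further lower bounds for adaptive and nonlinear procedures (Section~\ref{sec_lower}). Section~\ref{sec_examples} gives examples and states the limits of the theory. All proofs are in Appendix~\ref{sec_proofs}.

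\textit{Notation.} We write $|\cdot|$ for the Euclidean norm on $\CC^d$, $|\cdot|_1$ for the $\ell^1$ norm, $\|Y\|_p=(\EE|Y|^p)^{1/p}$, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. A function is holomorphic \emph{near} a compact set if it is holomorphic on a neighbourhood of that set. For small $\eps>0$ let
\[
\ell=\log(1/\eps),\qquad \Lambda=\exp\{(\log\ell)^2\},\qquad M=\lceil\ell\log\ell\rceil .
\]
As $\eps\to0$, $\Lambda$ exceeds every power of $\ell$, $\Lambda=\eps^{-o(1)}$, and $e^{-cM}$ is smaller than every power of $\eps$.

\section{Continuation in the Step Size}\label{sec_cont}

Let $m(\theta)=\EE[\nabla g(\theta,X)]$ and $\xi_k=\nabla g(\theta^*,X_k)$, so that $\EE\xi_k=m(\theta^*)=0$. The first two assumptions are those of Li et al.\ (2026) with $p>2$. The third extends their Lipschitz condition to a complex neighbourhood of $\RR^d$.

\begin{assumption}[Strong convexity]\label{asm1}
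Each $g(\cdot,x)$ is continuously differentiable, and for some $\mu>0$ we have $\langle m(\theta)-m(\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2$ on $\RR^d$.
\end{assumption}

\begin{assumption}[Moments]\label{asm2}
For some $p>2$, $\sigma:=\|\xi_1\|_p<\infty$ and $\|\nabla g(\theta,X)-\nabla g(\theta',X)\|_p\le L_p|\theta-\theta'|$ on $\RR^d$.
\end{assumption}

\begin{assumption}[Analytic gradients]\label{asm3}
For some $r>0$, each $\nabla g(\cdot,x)$ extends holomorphically to the tube $\{\theta\in\CC^d:|\Im\theta|<r\}$, and $\|\nabla g(\theta,X)-\nabla g(\theta',X)\|_p\le L|\theta-\theta'|$ on this tube.
\end{assumption}

The individual losses need not be convex, and the noise need not be bounded. Let $\gamma(p)$ be the positive root of $(1+\gamma L_p)^p=1+p\gamma(L_p+\mu)$, and let $F_X(\theta)=\theta-\gamma\nabla g(\theta,X)$. Theorem~1 of Li et al.\ (2026) states that, under Assumptions~\ref{asm1} and~\ref{asm2} and for $0<\gamma<\gamma(p)$,
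\[
\EE|F_X(\theta)-F_X(\theta')|^p\le\{(1+\gamma L_p)^p-p\gamma(L_p+\mu)\}\,|\theta-\theta'|^p .
\]
Fix $b\in(0,\gamma(p))$. The factor in braces is convex in $\gamma$, equals one at zero and is less than one at $b$. Hence there is $\kappa\in(0,1/b]$ with
\begin{equation}\label{eq_gmc}
\|F_X(\theta)-F_X(\theta')\|_p\le(1-\kappa\gamma)|\theta-\theta'|,\qquad 0\le\gamma\le b,\quad\theta,\theta'\in\RR^d .
\end{equation}

Assumptions~\ref{asm1}--\ref{asm3} are in force throughout, and statements involving $\eps$ hold for $\eps\le\eps_0$. Unless stated otherwise, the positive constants $c,C,\delta_0,\eps_0$ depend only on $p,\mu,L_p,L,r,\sigma,b$ and $|\theta_0-\theta^*|$. In particular they do not depend on $d$ or $n$.

In Sections~\ref{sec_cont} and~\ref{sec_upper} we allow any deterministic schedule $h_1,\ldots,h_n\in[0,1]$:
\begin{equation}\label{eq_sched}
\theta_k(\gamma)=\theta_{k-1}(\gamma)-\gamma h_k\nabla g(\theta_{k-1}(\gamma),X_k),\qquad T_k=\sum_{i=k+1}^nh_i,\qquad T=T_0\ge1 .
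\end{equation}
The constants do not depend on the schedule. Recursion \eqref{eq_sgd} is the case $h_k\equiv1$, $T=n$.

\subsection{Continuation to Discs}

Let $\DD$ be a closed disc with centre $\gamma_0\in[0,b]$. We call a path $u$ \emph{regular on} $\DD$ if it extends holomorphically near $\DD$ and $\sup_{\DD}|u-u(\gamma_0)|\le1$.

\begin{theorem}[Continuation to discs]\label{thm_disc}
Start \eqref{eq_sched} at a time $k_0<n$ from $\theta_0$ or from $\theta^*$, and let $u_n(\gamma)$ be its value at time $n$.
\begin{itemize}
\item[(i)] If $\gamma_0>0$ and $\DD$ has radius $4\delta\gamma_0$ with $0<\delta\le\delta_0$, then $u_n$ is regular on $\DD$ with probability at least $1-C\delta^p\gamma_0T_{k_0}$.
\item[(ii)] If $\gamma_0=0$ and $\DD$ has radius $\varrho\le1/T$, then $u_n$ is regular on $\DD$ with probability at least $1-C\varrho T$.
\end{itemize}
\end{theorem}

Li et al.\ (2026, Section~4) define the stationary derivative processes $\dot\theta_k(\gamma)$ and $\ddot\theta_k(\gamma)$ as stationary solutions of the formally differentiated recursions. They note that differentiability of the stationary solution $\theta_k^\circ(\gamma)$ itself is not immediate. For analytic losses it follows from Theorem~\ref{thm_disc}.

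\begin{corollary}[Smoothness of the stationary path]\label{cor_smooth}
The stationary solution of \eqref{eq_sgd} has a version for which, almost surely, $\gamma\mapsto\theta_k^\circ(\gamma)$ is infinitely differentiable on $(0,b]$ for all $k$. Its first two derivatives are versions of $\dot\theta_k(\gamma)$ and $\ddot\theta_k(\gamma)$.
\end{corollary}

\subsection{Continuation to a Sector}

Discs are too small to give the sharp constant. For that we need the sector
\[
S=\{z\in\CC:\ |z|\le1/\Lambda,\ \Re z\ge|z|/\ell\}.
\]

\begin{definition}[Filtered and tapered runs]
Given deterministic functions $\psi_k(z)$, the \emph{filtered run} is
\begin{equation}\label{eq_filtered}
u_k(z)=u_{k-1}(z)-zh_k\{\nabla g(\theta^*+u_{k-1}(z),X_k)-\xi_k\}-zh_k\psi_k(z)\xi_k .
\end{equation}
The \emph{tapered run} is the case $u_0=0$ and $\psi_k(z)=\psi(zT_k)$, where
\[
\psi(w)=1-\Big(\frac{w}{w+M}\Big)^M .
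\]
\end{definition}

With $\psi_k\equiv1$, \eqref{eq_filtered} is SGD centred at $\theta^*$. With $u_0=0$ and $\psi_k=\mathbf 1\{k>k_0\}$, it is SGD restarted from $\theta^*$ at time $k_0$. The taper $\psi$ is within $2^{-M}$ of one on $[0,M]$, is bounded by two on the right half-plane, and decays at infinity. These runs involve $\theta^*$ and are used only in the analysis. With $H=\nabla m(\theta^*)$, the linearization of the tapered run is
\[
y_k(z)=(I-zh_kH)y_{k-1}(z)-zh_k\psi(zT_k)\xi_k,\qquad y_0=0 .
\]

\begin{theorem}[Continuation to a sector]\label{thm_sector}
Let $u_k$ be the tapered run. Then
\begin{equation}\label{eq_close}
\EE\sup_{M/T\le\gamma\le b}|\theta_n(\gamma)-\theta^*-u_n(\gamma)|^2\le Ce^{-cM}.
\end{equation}
There is an event $\Omega$ with $\PP(\Omega^c)\le\ell^C/\Lambda$ on which $u_n$ is holomorphic near $S$. For every $z\in S$,
\begin{equation}\label{eq_size}
\EE\big[|u_n(z)|\mathbf 1_\Omega\big]\le\ell^C|z|^{1/2},\qquad
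\EE\big[|u_n(z)-y_n(z)|\mathbf 1_\Omega\big]\le\ell^C|z| .
\end{equation}
\end{theorem}

\begin{remark}[Why linearization is not enough]
The nonlinear part $u_n-y_n$ can be of order $\gamma$, which is far larger than $\eps$ on much of the range. It therefore cannot be discarded. Theorem~\ref{thm_sector} shows that it is holomorphic on the same sector as the linear part, so the same runs recover it.
\end{remark}

\section{Recovery of the Step-Size Path}\label{sec_upper}

\subsection{The Design}

For $\nu>0$ define
\begin{equation}\label{eq_nodes}
\Gamma_\nu=\big\{\nu^2e^{\pi\sqrt{2j}}:\ j=1,2,\ldots\big\}\cap[\Lambda/T,\ \Lambda^{-2}] .
\end{equation}
We cover $[0,b]$ by a bulk and by short cells.

\emph{The bulk} is $I=[\Lambda^2/T,\Lambda^{-3}]$, and is omitted if $T\le\Lambda^5$. We run SGD at the points $\gamma_1<\cdots<\gamma_K$ of $\Gamma_{\eps/\Lambda}$. For $\gamma\in I$ we set
\begin{equation}\label{eq_rule}
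\widehat\theta_n(\gamma)=\sum_{i=1}^Kw_i(\gamma)\theta_n(\gamma_i),\qquad
w_i(\gamma)=\prod_{j\ne i}\frac{\gamma-\gamma_j}{\gamma_i-\gamma_j}\ \prod_{j=2}^K\frac{\gamma_i+\gamma_j}{\gamma+\gamma_j}.
\end{equation}

\emph{The cells} cover the step sizes that are large or have not forgotten $\theta_0$. Let $\delta=(\log\ell)^3/\ell$. We cut each of the intervals $[1/(\Lambda T),\Lambda^2/T]\cap[0,b]$ and $[\Lambda^{-3},b]$ into cells $[\gamma_0,(1+\delta)\gamma_0]$, shortening the last one if necessary. We add the cell $[0,1/(\Lambda T)]$. On each cell, $\widehat\theta_n$ is the polynomial that interpolates $\theta_n$ at $\lceil\ell\rceil$ Chebyshev points. Where two pieces overlap, either value may be used.

\subsection{The Sampling Theorem}

\begin{theorem}[Sampling theorem]\label{thm_upper}
For every $n$ and every schedule, the design uses at most $N^*(\eps,T)+C\ell^2/\log\ell$ step sizes, all in $[0,b]$, and
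\[
\PP\Big(\sup_{0\le\gamma\le b}|\widehat\theta_n(\gamma)-\theta_n(\gamma)|>\eps\Big)\le C\ell^{2-p}(\log\ell)^{3p}.
\]
For each $\gamma$, the weights sum to one and their absolute values sum to at most $\ell^C$.
\end{theorem}

The runs can be advanced together in one pass over the data, with $O(d\ell^2)$ memory. By the bound on the weights, rounding errors in their outputs are amplified by at most a power of $\log(1/\eps)$.

\begin{remark}[Tuning in hindsight]
On the event \eqref{eq_goal}, the step size may be chosen after the data have been discarded. Let $V$ be any $1$-Lipschitz criterion, possibly depending on the data. A minimizer $\widehat\gamma$ of $V(\widehat\theta_n(\cdot))$ satisfies $V(\theta_n(\widehat\gamma))\le\min_\gamma V(\theta_n(\gamma))+2\eps$. No unimodality in $\gamma$ is needed.
\end{remark}

\begin{remark}[Origin of the constant]
The following heuristic explains \eqref{eq_Nstar}. Put $t=\log\gamma$. The fluctuation of the path has size $e^{t/2}$, so the logarithm of the uncertainty must be reduced by $(\ell+t/2)_+$ at each $t\in[-\log n,0]$. A run at $\gamma'$ multiplies the uncertainty by $|\gamma-\gamma'|/(\gamma+\gamma')$, and minus the logarithm of this factor integrates over $t$ to $\pi^2/2$. Dividing $\int_{-\log n}^0(\ell+t/2)_+\,dt$ by $\pi^2/2$ gives $N^*(\eps,n)$.
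\end{remark}

\section{Lower Bounds}\label{sec_lower}

In this section the step size is constant, as in \eqref{eq_sgd}.

\subsection{A Lower Bound for Every Problem}

The reconstruction in \eqref{eq_goal} is a combination of $N$ fixed functions of $\gamma$. So is a spline with fixed knots, or a Taylor or Hermite expansion built from derivative processes. The next theorem covers all such methods. It is a bound of Kolmogorov width type, in that the coefficients may be arbitrary functions of the full data set.

\begin{theorem}[Lower bound for every problem]\label{thm_lower}
Suppose $\EE|\xi_1|^2>0$. Let $\phi_1,\ldots,\phi_N:[0,b]\to\RR$ be deterministic, with $N\le N^*(\eps,n)-\ell(\log\ell)^2$. With probability at least $1-\Lambda^{-c}$,
\[
\sup_{0\le\gamma\le b}\Big|\theta_n(\gamma)-\sum_{j=1}^N\phi_j(\gamma)x_j\Big|>\eps\qquad\text{for all }x_1,\ldots,x_N\in\RR^d .
\]
Here $c$ and $\eps_0$ may also depend on $H$ and the covariance of $\xi_1$, but not on $n$ or the $\phi_j$.
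\end{theorem}

Theorems~\ref{thm_upper} and~\ref{thm_lower} give the main result.

\begin{corollary}[The number of runs]\label{cor_law}
Suppose $\EE|\xi_1|^2>0$. Let $N(\eps,n)$ be the least $N$ for which some deterministic step sizes and scalar weights, possibly depending on the problem, achieve \eqref{eq_goal} with probability at least $1/2$. Then, for all $n\ge1$,
\[
N^*(\eps,n)-\ell(\log\ell)^2\ \le\ N(\eps,n)\ \le\ N^*(\eps,n)+C\ell^2/\log\ell .
\]
In particular, $N(\eps,n)\sim(2/\pi^2)\log^2(1/\eps)$ uniformly in $n\ge\eps^{-2}$. At the statistical accuracy $\eps=n^{-1/2}$, the number of runs is $(1+o(1))(\log n)^2/(2\pi^2)$.
\end{corollary}

\subsection{Adaptive and Nonlinear Procedures}

A bound for every problem cannot hold for arbitrary nonlinear procedures. In a location model with two-valued observations, for example, one exact run at a generic step size reveals the whole sample. For such procedures we prove worst-case bounds. A procedure, possibly randomized, \emph{succeeds} if it returns a function within $\eps$ of $\theta_n(\cdot)$ on $[0,b]$.

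\begin{theorem}[Adaptive and nonlinear procedures]\label{thm_adaptive}
\leavevmode
\begin{itemize}
\item[(i)] Let $g(\theta,x)=(\theta-x)^2/2$ with $X\sim N(\theta^*,1)$. A procedure that observes at most $N^*(\eps,n)-\ell(\log\ell)^2$ adaptively chosen linear functionals of $(X_1,\ldots,X_n)$ succeeds with probability at most $\ell^C/\Lambda$. Up to known constants, these functionals include the iterates, averages and derivative processes of any run.
\item[(ii)] Let $n\ge1/\eps$ and $d\ge\ell^3$. There is a quadratic problem that satisfies Assumptions~\ref{asm1}--\ref{asm3}, with constants and $b$ independent of $\eps$ and $d$, and has the following property. Any algorithm that evaluates each sample gradient $\nabla g(\cdot,X_k)$ at no more than $\ell^2/(8\pi^2)-\ell(\log\ell)^2$ adaptively chosen points of $\RR^d$ succeeds with probability tending to zero as $\eps\to0$.
\end{itemize}
\end{theorem}

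The algorithms in (ii) need not consist of SGD runs, and they may revisit the data.

\section{Examples and Scope}\label{sec_examples}

\emph{Linear regression.} Let $X=(Z,Y)$ and $g(\theta,X)=(Z^\top\theta-Y)^2/2$. Suppose that $\EE[ZZ^\top]$ is positive definite and that $|Z|^2$ and $|ZY|$ have $p>2$ moments. The gradient is affine in $\theta$, so Assumptions~\ref{asm1}--\ref{asm3} hold with $L=\||Z|^2\|_p$ and any $r$.

\emph{Logistic regression.} Let $g(\theta,X)=\log(1+e^{Z^\top\theta})-YZ^\top\theta+\mu|\theta|^2/2$, with $Y\in\{0,1\}$ and $|Z|\le R$. The Hessian is $\mu I+ZZ^\top/\{4\cosh^2(Z^\top\theta/2)\}$, and $|\cosh w|^2\ge1/2$ for $|\Im w|\le\pi/4$. The assumptions therefore hold for every $p$, with $r=\pi/(2R)$ and $L=\mu+R^2/2$. The law of $X$ may be an empirical distribution, so sampling with replacement over many epochs is included.

\emph{Scope.} Some strong smoothness is unavoidable, because $\theta_2(\gamma)$ already contains $\nabla g(\cdot,X_2)$ evaluated along a segment. Assumption~\ref{asm3} excludes logistic regression with unbounded covariates, and we do not treat $p\le2$. The theorems concern the iterate at a given time, and we make no claim about time averages. Finally, the results identify the leading term as $\eps\to0$. The lower-order terms of our design are not optimized and are large at moderate accuracies.

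\appendix
\section{Postponed Proofs}\label{sec_proofs}

\subsection{Preliminaries}

We translate so that $\theta^*=0$. This is harmless, since the interpolation weights will sum to one and the test coefficients in Theorem~\ref{thm_lower} will sum to zero. Let $\F_k=\sigma(X_1,\ldots,X_k)$, and let $J_k(\theta)$ be the complex Jacobian of $\nabla g(\cdot,X_k)$. Put
\[
L'=4L/r,\qquad \eta=\min\{1,\ r/4,\ \kappa/(4L'),\ \mu/(4L')\}.
\]

\begin{lemma}[One step]\label{lem_step}
For $\theta\in\RR^d$, $u,y\in\CC^d$ with $|u|\le r/4$, and $0\le\gamma\le b$,
\begin{gather*}
\|J_k(\theta+u)y\|_p\le L|y|,\qquad \|\{J_k(\theta+u)-J_k(\theta)\}y\|_p\le L'|u||y|,\\
\|\{I-\gamma J_k(\theta)\}y\|_p\le(1-\kappa\gamma)|y| .
\end{gather*}
The matrix $H=\EE J_k(0)$ is symmetric, with eigenvalues in $[\mu,L]$.
\end{lemma}

\begin{proof}
Fatou's lemma for difference quotients gives the first bound on the whole tube. For the second, apply Cauchy's formula on $|w|=r/2$ to $w\mapsto J_k(\theta+wu/|u|)y$, and use Minkowski's inequality. For real $y$, the third bound follows from \eqref{eq_gmc} and Fatou's lemma. It extends to complex $y$, because a real random matrix $A$ satisfies $\|Ay\|_p^2\le\|A\Re y\|_p^2+\|A\Im y\|_p^2$ when $p\ge2$. The second bound gives $\nabla m(0)=\EE J_k(0)$. This is a mean of Hessians, hence symmetric, and Assumption~\ref{asm1} bounds it below by $\mu I$.
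\end{proof}

We use the following maximal inequality. Suppose that $V_k\ge0$ is adapted and starts at zero, and that $\EE(V_k\mid\F_{k-1})\le V_{k-1}+e_k$ with $e_k\ge0$. Stopping at the first passage above $t$ gives
\begin{equation}\label{eq_max}
t\,\PP\Big(\max_{k\le n}V_k\ge t\Big)\le\sum_{k\le n}\EE e_k .
\end{equation}

For a filtered run, let $v_k=z\,\partial_zu_k$ and $\bar A_k=\int_0^1\{I-zh_kJ_k(tu_{k-1})\}\,dt$. As long as $u_{k-1}$ lies in the tube,
\begin{align}
u_k&=\bar A_ku_{k-1}-zh_k\psi_k\xi_k,\label{eq_u}\\
v_k&=\{I-zh_kJ_k(u_{k-1})\}v_{k-1}-zh_k(\psi_k+z\psi_k')\xi_k+(\bar A_k-I)u_{k-1}.\label{eq_v}
\end{align}
Given $\F_{k-1}$, the last term has $L^p$ norm at most $L|z|h_k|u_{k-1}|$.

\begin{lemma}[Forgetting, uniformly in the step size]\label{lem_forget}
Let $I'\subset[M/T,b]$ be an interval. Suppose that on $I'$ we have $0\le\psi_k\le1$ and $|\gamma\psi_k'|\le M$, and that $1-\psi_k(\gamma)\le2^{-M}$ whenever $\gamma T_k<M$. Then the filtered run with $u_0=0$ satisfies $\EE\sup_{I'}|\theta_n-u_n|^2\le Ce^{-cM}$.
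\end{lemma}

\begin{proof}
Fix $\gamma\in I'$ and let $P_k=\prod_{i=k+1}^n(1-\kappa\gamma h_i)$. Then $P_k\le e^{-\kappa\gamma T_k}$ and $\kappa\gamma h_kP_k=P_k-P_{k-1}$. The first estimates below hold for any start with $|u_0|\le|\theta_0|$, so they also apply to SGD itself.

By \eqref{eq_u}, $\|u_k\|_p\le(1-\kappa\gamma h_k)\|u_{k-1}\|_p+\gamma h_k\sigma$, so $\|u_k\|_p\le C$. In the same way, \eqref{eq_v} gives
\begin{equation}\label{eq_vbound}
\|v_k\|_p\le C\big(1+\max_i|\gamma\psi_i'|\big).
\end{equation}
Square \eqref{eq_u} and use $\EE\langle u_{k-1},\xi_k\rangle=0$. This yields $\EE|u_k|^2\le(1-\kappa\gamma h_k)\EE|u_{k-1}|^2+C\gamma^2h_k$, and hence $\EE|u_n|^2\le P_0|u_0|^2+C\gamma$. Thus $f=\theta_n-u_n$ satisfies $\|f\|_2\le Ce^{-c\gamma T}+C\gamma^{1/2}$.

Applying \eqref{eq_gmc} to $\theta_k-u_k$ gives a second bound,
\[
\|f\|_2\le P_0|\theta_0|+\frac\sigma\kappa\sum_{k=1}^n(P_k-P_{k-1})(1-\psi_k)\le Ce^{-\kappa\gamma T}+C(2^{-M}+e^{-\kappa M}).
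\]
Here the terms with $\gamma T_k\ge M$ telescope to at most $e^{-\kappa M}$. Together, the two bounds give $\|f(\gamma)\|_2\le Ce^{-c\gamma T}+Ce^{-cM}\gamma^{1/4}$. For any $\gamma'\in I'$,
\begin{equation}\label{eq_agmon}
\sup_{I'}|f|^2\le|f(\gamma')|^2+2\int_{I'}|f(\gamma)|\,|\gamma f'(\gamma)|\,\frac{d\gamma}\gamma .
\end{equation}
By \eqref{eq_vbound} and the Cauchy--Schwarz inequality, the right-hand side has expectation at most $CMe^{-cM}$. Decreasing $c$ absorbs the factor $M$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm_disc} and Corollary~\ref{cor_smooth}}

\begin{proof}[Proof of Theorem~\ref{thm_disc}]
Here $\psi_k\equiv1$ for $k>k_0$, and $v_{k_0}=0$. Let $\tau$ be the first $k$ with $\sup_\DD|u_k-u_k(\gamma_0)|>\eta$. Since $u_k(\gamma_0)$ is real, $|\Im u_k|\le\eta$ on $\DD$ for $k<\tau$. By induction, $u_k$ is holomorphic near $\DD$ for all $k\le\tau$. Set $u_k=v_k=0$ for $k>\tau$. It suffices to bound $\PP(\tau\le n)$. By the mean value property and the maximum principle,
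\begin{equation}\label{eq_osc}
\sup_\DD|u_k-u_k(\gamma_0)|\le\oint_{\partial\DD}|v_k(z)|\,\frac{|dz|}{|z|}.
\end{equation}

(i) Let $\delta_0=\min\{1/8,\kappa/(16L)\}$ and $\beta=\kappa\gamma_0/2$. For $z\in\DD$ and $|\Im\theta|\le\eta$, compare $I-zh_kJ_k(\theta)$ with $I-\gamma_0h_kJ_k(\Re\theta)$. Lemma~\ref{lem_step} gives
\[
\|\{I-zh_kJ_k(\theta)\}y\|_p\le\{1-\gamma_0h_k(\kappa-4\delta L-L'\eta)\}|y|\le(1-\beta h_k)|y| .
\]
The event $\{\tau\ge k\}$ belongs to $\F_{k-1}$. By \eqref{eq_u}, \eqref{eq_v} and the convexity of $x^p$,
\begin{align*}
\EE(|u_k|^p\mid\F_{k-1})&\le\{(1-\beta h_k)|u_{k-1}|+C\beta h_k\}^p\le(1-\beta h_k)|u_{k-1}|^p+C\beta h_k,\\
\EE(|v_k|^p\mid\F_{k-1})&\le\{(1-\beta h_k)|v_{k-1}|+C\beta h_k(1+|u_{k-1}|)\}^p\\
&\le|v_{k-1}|^p+C\beta h_k(1+|u_{k-1}|^p).
\end{align*}
The first line gives $\EE|u_k(z)|^p\le C$. Let $V_k$ be the average of $|v_k|^p$ over $\partial\DD$. It satisfies the hypothesis of \eqref{eq_max} with $\sum_k\EE e_k\le C\gamma_0T_{k_0}$. The right-hand side of \eqref{eq_osc} is at most $16\pi\delta V_k^{1/p}$. So $\tau\le n$ forces $V_\tau\ge c\delta^{-p}$, and \eqref{eq_max} proves (i).

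(ii) Now $u_k(0)$ is the starting point, so $|u_{k-1}|\le C$ on $\DD$ when $\tau\ge k$. By \eqref{eq_v},
\[
\EE(|v_k|\mid\F_{k-1})\le|v_{k-1}|+C\varrho h_k(1+|v_{k-1}|).
\]
Since $\varrho T\le1$, this gives $\EE|v_k|\le C$. The average $V_k$ of $|v_k|$ over $\partial\DD$ satisfies the hypothesis of \eqref{eq_max} with $\sum_k\EE e_k\le C\varrho T$. By \eqref{eq_osc}, $\tau\le n$ forces $V_\tau\ge\eta/(2\pi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_smooth}]
Fix $a\in(0,b)$. In this proof constants may depend on $a$, and $\|\cdot\|_\infty$ is the supremum over $[a,b]$. Let $Y_s(\gamma)$ be the value at time zero of SGD started from $\theta^*$ at time $-s$. Cover $[a,b]$ by $O(s^3)$ cells $[\gamma_0,(1+s^{-3})\gamma_0]$ and apply Theorem~\ref{thm_disc}(i) to each. The total failure probability is at most $Cs^{4-3p}$, which is summable. By the Borel--Cantelli lemma and Cauchy's estimates, almost surely $\|Y_s^{(j)}\|_\infty\le C_js^{3j}$ for all $j\ge1$ and all large $s$.

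By \eqref{eq_gmc}, \eqref{eq_vbound} and \eqref{eq_agmon}, $\EE\|Y_{s+1}-Y_s\|_\infty^2\le Ce^{-cs}$. So these increments decay exponentially, almost surely. The Landau--Kolmogorov inequality
\[
\|f^{(j)}\|_\infty\le C_j\big(\|f\|_\infty^{1/2}\|f^{(2j)}\|_\infty^{1/2}+\|f\|_\infty\big)
\]
then shows that $Y_s$ converges in $C^j[a,b]$ for every $j$. Repeat the construction at each time $k$, and let $a\downarrow0$ along a sequence. The limits are smooth and stationary, and they satisfy the SGD recursion for all $\gamma$ at once. Their derivatives are therefore stationary solutions of the differentiated recursions.

These solutions are unique. Indeed, the difference of two of them at time zero is a product of $s$ matrices $I-\gamma J_k(\theta_{k-1}^\circ)$ applied to their difference at time $-s$. The latter is tight, and the product tends to zero in probability by Lemma~\ref{lem_step}.
\end{proof}

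\subsection{Proof of Theorem~\ref{thm_sector}}

\begin{proof}
\emph{Step 1: the taper.} For $\Re w\ge0$, the number $q=w/(w+M)$ has modulus at most one. We have $|\psi(w)|\le M|1-q|$ and $w\psi'(w)=-M^2q^M/(w+M)$. Hence
\[
\max\{|\psi_k(z)|,|z\psi_k'(z)|\}\le\chi_k:=\frac{M^2}{|zT_k+M|}\le M,\qquad\Re z\ge0 .
\]
Lemma~\ref{lem_forget} now gives \eqref{eq_close}. For $z\in S$, the points $|z|T_k$ have gaps $|z|h_k\le1$, so
\begin{equation}\label{eq_chi}
\sum_{k=1}^n|z|h_k\chi_k^2\le3\int_0^\infty\frac{M^4\,dx}{M^2+x^2}\le CM^3 .
\end{equation}
This bound does not depend on $n$, which is the purpose of the taper.

\emph{Step 2: contraction on the sector.} Fix $z\in S\setminus\{0\}$ and put $\beta=\mu|z|/(2\ell)$. Since $H$ is symmetric,
\[
\EE|\{I-zh_kJ_k(0)\}y|^2\le(1-2\mu h_k\Re z+L^2h_k^2|z|^2)|y|^2 .
\]
Together with Lemma~\ref{lem_step} and $|z|\le1/\Lambda$, this gives
\begin{equation}\label{eq_sectorstep}
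\|\{I-zh_kJ_k(\theta)\}y\|_2\le(1-\beta h_k)|y|\qquad\text{for }\theta\in\CC^d,\ |\theta|\le\eta/\ell .
\end{equation}
Let $A$ be one of these matrices or an average of them, and let $\zeta$ be a centred random vector. Then $\EE\langle Ay,\zeta\rangle=\EE\langle Ay-y,\zeta\rangle$ and $\|Ay-y\|_2\le L|z|h_k|y|$. Since $\beta^2+L^2|z|^2\le\beta$ for small $\eps$,
\begin{equation}\label{eq_noise}
\begin{split}
\EE|Ay+\zeta|^2&\le\{(1-\beta h_k)^2+L^2|z|^2h_k^2\}|y|^2+2\EE|\zeta|^2\\
&\le(1-\beta h_k)|y|^2+2\EE|\zeta|^2 .
\end{split}
\end{equation}

\emph{Step 3: moments of the stopped run.} Let $\tau$ be the first $k$ with $\sup_S|u_k|>\eta/\ell$, and let $\Omega=\{\tau>n\}$. By induction, $u_k$ is holomorphic near $S$ for $k\le\tau$. Set $u_k=v_k=0$ for $k>\tau$. By \eqref{eq_u} and \eqref{eq_noise},
\[
\EE|u_k|^2\le(1-\beta h_k)\EE|u_{k-1}|^2+2\sigma^2|z|^2h_k\chi_k^2 .
\]
Summing over $k$ and using \eqref{eq_chi}, we obtain
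\begin{equation}\label{eq_sum}
\EE|u_n|^2\le CM^3|z|,\qquad\sum_{k=1}^nh_k\EE|u_{k-1}|^2\le C\ell M^3 .
\end{equation}
This proves the first bound in \eqref{eq_size}.

\emph{Step 4: the run is rarely stopped.} For $h_k>0$, split off the last term of \eqref{eq_v} by the inequality $|x+x'|^2\le(1+\beta h_k)|x|^2+2|x'|^2/(\beta h_k)$. Applying \eqref{eq_noise} to the other two terms gives
\[
\EE(|v_k|^2\mid\F_{k-1})\le|v_{k-1}|^2+C|z|^2h_k\chi_k^2+C\ell|z|h_k|u_{k-1}|^2 ,
\]
which is also true when $h_k=0$. By \eqref{eq_chi} and \eqref{eq_sum}, the expectations of the last two terms sum over $k$ to at most $\ell^C|z|$. Define
\[
V_k=\oint_{\partial S}|v_k(z)|^2|z|^{-3/2}|dz| .
\]
Since $\oint_{\partial S}|z|^{-1/2}|dz|\le C\Lambda^{-1/2}$, the hypothesis of \eqref{eq_max} holds with $\sum_k\EE e_k\le\ell^C\Lambda^{-1/2}$. We have $u_k(0)=0$ and $0\in\partial S$. The maximum principle and the Cauchy--Schwarz inequality give
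\[
\sup_S|u_k|^2\le\Big(\oint_{\partial S}|v_k|\,\frac{|dz|}{|z|}\Big)^2\le C\Lambda^{-1/2}V_k .
\]
So $\tau\le n$ forces $V_\tau\ge c\Lambda^{1/2}/\ell^2$, and $\PP(\Omega^c)\le\ell^C/\Lambda$.

\emph{Step 5: linearization.} Let $R_k=\nabla g(u_{k-1},X_k)-\xi_k-J_k(0)u_{k-1}$ and $\Phi_k=\prod_{i=k+1}^n(I-zh_iH)$. By \eqref{eq_sectorstep} and Jensen's inequality, $\Phi_k$ has operator norm at most one. On $\Omega$,
\[
u_n-y_n=-z\sum_{k=1}^nh_k\Phi_k\big[\{J_k(0)-H\}u_{k-1}+R_k\big]\mathbf 1\{\tau\ge k\}.
\]
The terms containing $J_k(0)-H$ are martingale differences. Their total contribution has second moment at most $L^2|z|^2\sum_kh_k\EE|u_{k-1}|^2$. By Lemma~\ref{lem_step}, the contribution of the $R_k$ has first moment at most $L'|z|\sum_kh_k\EE|u_{k-1}|^2$. Now \eqref{eq_sum} gives the second bound in \eqref{eq_size}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_upper}}

Let $\nu\in\{\eps/\Lambda,\eps\Lambda\}$, and let $\gamma_1<\cdots<\gamma_K$ be the points of $\Gamma_\nu$. The index $j$ in \eqref{eq_nodes} ranges from $\log_+^2\{\Lambda/(T\nu^2)\}/(2\pi^2)$ to $\log^2\{1/(\Lambda\nu)^2\}/(2\pi^2)$. Hence $K\le\ell^2$, and
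\begin{equation}\label{eq_count}
|\Gamma_{\eps/\Lambda}|\le N^*(\eps,T)+1,\qquad
|\Gamma_{\eps\Lambda}|\ge N^*(\eps,T)-\frac8{\pi^2}\ell(\log\ell)^2-1 .
\end{equation}
Let $B(z)=\prod_{i=1}^K(z-\gamma_i)/(z+\gamma_i)$, and let $B_i$ be the same product without its $i$-th factor. The next lemma is a variant of Ganelius's estimate. We prove it because we need bounds in both directions for a truncated set of nodes.

\begin{lemma}[The Blaschke product]\label{lem_blaschke}
For all $i\le K$:
\begin{itemize}
\item[(i)] $|B(z)|\ge c$ for $z\in\partial S$;
\item[(ii)] $|B_i(\gamma_i)|\ge\ell^{-C}\nu\gamma_i^{-1/2}$;
\item[(iii)] $|B(\gamma)|\le|B_i(\gamma)|\le\ell^C\nu(\gamma+\gamma_1)^{-1/2}$ for $\gamma\in[\Lambda^2/T,\Lambda^{-3}]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $s_i=\log(\gamma_i/\nu^2)\le2\ell$. The $s_i$ are consecutive terms of the sequence $t_j=\pi\sqrt{2j}$, whose gaps are
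\begin{equation}\label{eq_gaps}
t_{j+1}-t_j=2\pi^2/(t_j+t_{j+1})<2 .
\end{equation}

(i) On the arc $|z|=1/\Lambda$, each of the $K\le\ell^2$ factors has modulus at least $1-2/\Lambda$. On the two rays, write $|z|=\nu^2e^s$. The squared modulus of the $i$-th factor is $(1-q_i)/(1+q_i)$, where $q_i=1/\{\ell\cosh(s-s_i)\}$. The $s_i$ are separated by at least $\pi^2/(2\ell)$, so $\sum_iq_i\le C$.

For the other two parts, let $U(t)=\log\coth(|t|/2)$ and $R=2\log\ell$. If $\gamma=\nu^2e^s$, then
\[
-\log|B_i(\gamma)|=\sum_{j\ne i}U(s-s_j).
\]
The function $U$ decreases in $|t|$, and $\int_0^\infty U=\pi^2/4$. Also $U(t)\le Ce^{-|t|}$ for $|t|\ge1$, and $U(t)\le\log(C/|t|)$ for $|t|\le1$.

(ii) The nodes farther than $R$ from $s_i$ contribute at most $CKe^{-R}\le C$. By \eqref{eq_gaps}, the other nodes are separated by at least $\Delta=\pi^2/(s_i+R)$. They contribute at most $2\sum_{j\ge1}U(j\Delta)\le\pi^2/(2\Delta)=(s_i+R)/2$. Since $e^{-s_i/2}=\nu\gamma_i^{-1/2}$, (ii) follows.

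(iii) Suppose first that $s\le3R$. Then $\gamma\le\ell^6\nu^2$, so $\Lambda/T\le\gamma/\Lambda\le\nu^2$ and $\gamma_1=\nu^2e^{t_1}$. The bound $|B_i(\gamma)|\le1$ suffices.

Now let $s>3R$. Every $t_j$ in $[s-R,s+R]$ is a node, since $[\gamma/\ell^2,\gamma\ell^2]\subset[\Lambda/T,\Lambda^{-2}]$. By \eqref{eq_gaps}, every half-open subinterval of length $\Delta=\pi^2/(s-2R)$ contains a node. In particular $\gamma_1\le\gamma$. Allowing for the omitted node and using $1/\Delta\le\ell$, we get
\[
-\log|B_i(\gamma)|\ge2\sum_{2\le j\le R/\Delta}U(j\Delta)\ge\frac2\Delta\int_{2\Delta}^RU\ge\frac{\pi^2}{2\Delta}-C\log\ell\ge\frac s2-C\log\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
There are at most $C(\log\Lambda)/\delta=C\ell/\log\ell$ cells, with $\lceil\ell\rceil$ nodes each. Together with \eqref{eq_count}, this bounds the number of runs.

\emph{The weights.} On a cell, the weights sum to one, and the Lebesgue constant of Chebyshev interpolation is $O(\log\ell)$. In the bulk, the weights \eqref{eq_rule} sum to one because Lagrange interpolation reproduces the polynomial $\prod_{j=2}^K(z+\gamma_j)$. With $\omega(z)=(z+\gamma_1)B(z)$, they can be written as
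\[
w_i(\gamma)=\frac{\omega(\gamma)}{(\gamma-\gamma_i)\omega'(\gamma_i)}
=\frac{\gamma+\gamma_1}{\gamma+\gamma_i}\cdot\frac{2\gamma_i}{\gamma_i+\gamma_1}\cdot\frac{B_i(\gamma)}{B_i(\gamma_i)} .
\]
By Lemma~\ref{lem_blaschke}, $|w_i(\gamma)|\le\ell^C\{(\gamma+\gamma_1)\gamma_i\}^{1/2}/(\gamma+\gamma_i)\le\ell^C$ on $I$.

\emph{The bulk.} Let $u_n$ be the tapered run and $\nu=\eps/\Lambda$. On $\Omega$, the residue theorem gives, for $\gamma\in I$,
\[
u_n(\gamma)-\sum_iw_i(\gamma)u_n(\gamma_i)=\frac{\omega(\gamma)}{2\pi\mathrm i}\oint_{\partial S}\frac{u_n(z)\,dz}{\omega(z)(z-\gamma)} .
\]
Put $\bar\gamma=\max(\gamma,\gamma_1)$. By Lemma~\ref{lem_blaschke}, $|\omega(\gamma)|\le\ell^C\nu\bar\gamma^{1/2}$, and for $z\in\partial S$,
\[
|\omega(z)(z-\gamma)|\ge c(|z|+\gamma_1)(|z|+\gamma)\ge c|z|(|z|+\bar\gamma)\ge c|z|\,\bar\gamma^{1/2}(|z|+\gamma_1)^{1/2}.
\]
The factor $\bar\gamma^{1/2}$ cancels. By \eqref{eq_size} and $\gamma_1\ge\nu^2$,
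\[
\EE\Big[\sup_{\gamma\in I}\Big|u_n(\gamma)-\sum_iw_i(\gamma)u_n(\gamma_i)\Big|\mathbf 1_\Omega\Big]
\le\ell^C\nu\oint_{\partial S}\frac{|dz|}{\{|z|(|z|+\gamma_1)\}^{1/2}}\le\frac{\ell^C\eps}\Lambda .
\]
So this supremum is at most $\eps/2$ outside an event of probability $\ell^C/\Lambda$. By \eqref{eq_close}, $|\theta_n-u_n|\le\eps^2$ on $[\Lambda/T,\Lambda^{-2}]$ outside an event of probability $\eps$. Outside both events, the error in the bulk is at most $\eps/2+\ell^C\eps^2\le\eps$.

\emph{The cells.} Consider a cell with left endpoint $\gamma_0>0$, and let $\DD$ have centre $\gamma_0$ and radius $4\delta\gamma_0$. If $\gamma_0T\le M$, let $u_n=\theta_n$ and $k_0=0$. Otherwise let $k_0$ be the last index with $\gamma_0T_{k_0}\ge M$, and let $u_n$ be SGD restarted from $\theta^*$ at time $k_0$. In that case Lemma~\ref{lem_forget} applies with $\psi_k=\mathbf 1\{k>k_0\}$. So in both cases $|\theta_n-u_n|\le\eps^2$ on the cell outside an event of probability $\eps$, and $\gamma_0T_{k_0}\le M+b$. By Theorem~\ref{thm_disc}(i), $u_n$ is regular on $\DD$ outside an event of probability $C\delta^pM$. For the cell $[0,1/(\Lambda T)]$, take $u_n=\theta_n$ and apply Theorem~\ref{thm_disc}(ii) with $\varrho=4/(\Lambda T)$.

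Each cell lies within a quarter of the radius from the centre of its disc. Suppose that $u_n$ is regular on $\DD$, and let $x_1,\ldots,x_{\lceil\ell\rceil}$ be the nodes of the cell. By Hermite's formula, the interpolation error of $u_n$ at a point $\gamma$ of the cell is
\[
\Big|\frac1{2\pi\mathrm i}\oint_{\partial\DD}\prod_j\frac{\gamma-x_j}{z-x_j}\cdot\frac{u_n(z)-u_n(\gamma_0)}{z-\gamma}\,dz\Big|\le\frac43\,3^{-\ell}=o(\eps).
\]
The error for $\theta_n$ is larger by at most $C\eps^2\log\ell$, so it is at most $\eps$.

The total failure probability is at most
\[
C\frac{\log\Lambda}\delta(\delta^pM+\eps)+\frac{\ell^C}\Lambda\le C\ell^{2-p}(\log\ell)^{3p}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm_lower} and~\ref{thm_adaptive}}

Now $T=n$, and $\gamma_1<\cdots<\gamma_K$ are the points of $\Gamma_{\eps\Lambda}$. By \eqref{eq_count},
\begin{equation}\label{eq_K}
K\ge N+2\qquad\text{whenever}\qquad N\le N^*(\eps,n)-\ell(\log\ell)^2 .
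\end{equation}
For $\alpha\in\RR^K$ and $\lambda\in[\mu,L]$, define
\[
|\alpha|_*^2=\sum_{i,j}\alpha_i\alpha_j\frac{\gamma_i\gamma_j}{\gamma_i+\gamma_j},\qquad
a_k(\alpha)=\sum_i\alpha_i\gamma_i(1-\lambda\gamma_i)^k\psi(k\gamma_i),\quad0\le k<n .
\]
The norm $|\alpha|_*$ measures the fluctuation of the linear part of $\sum_i\alpha_i\theta_n(\gamma_i)$. It can be much smaller than the nonlinear part of a single iterate. Part (ii) of the next lemma shows that the nonlinear parts cancel to the same extent as the linear ones.

\begin{lemma}[Test functionals]\label{lem_test}
For all $\alpha\in\RR^K$:
\begin{itemize}
\item[(i)] $|\alpha|_*\ge\ell^{-C}\eps\Lambda|\alpha|_1$;
\item[(ii)] if $f$ is holomorphic near $S$ and $f(0)=0$, then
\[
\Big|\sum_i\alpha_if(\gamma_i)\Big|\le C\ell^{1/2}|\alpha|_*\oint_{\partial S}|f(z)||z|^{-3/2}|dz| ;
\]
\item[(iii)] $\sum_ka_k(\alpha)^2\ge|\alpha|_*^2/(4\lambda)$ and $\max_k|a_k(\alpha)|\le C(\ell/\Lambda)^{1/2}|\alpha|_*$. Both bounds remain true if $\psi$ is replaced by $1$.
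\end{itemize}
\end{lemma}

\begin{proof}
Let $Q(z)=\sum_i\alpha_i\gamma_i/(z-\gamma_i)$. Direct integration gives $(2\pi)^{-1}\int_\RR|Q(\mathrm it)|^2dt=|\alpha|_*^2$. The rational function $BQ$ has no pole in $\Re z\ge0$ and vanishes at infinity, and $|B|=1$ on the imaginary axis. Cauchy's formula on that axis and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq_hardy}
|B(z)Q(z)|\le|\alpha|_*(2\Re z)^{-1/2},\qquad\Re z>0 .
\end{equation}
At $z=\gamma_i$ the left-hand side equals $|\alpha_iB_i(\gamma_i)|/2$. So (i) follows from Lemma~\ref{lem_blaschke}(ii) and $K\le\ell^2$.

On $\partial S$, \eqref{eq_hardy} and Lemma~\ref{lem_blaschke}(i) give $|Q(z)|\le C|\alpha|_*(\ell/|z|)^{1/2}$. Since
\[
\sum_i\alpha_if(\gamma_i)=\frac1{2\pi\mathrm i}\oint_{\partial S}Q(z)f(z)\,\frac{dz}z,
\]
(ii) follows. The function $f(z)=z(1-\lambda z)^k\psi(kz)$ satisfies $|f(z)|\le2|z|$ on $S$, so (ii) gives the second bound in (iii).

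For the first bound, let $\tilde a_k=\sum_i\alpha_i\gamma_i(1-\lambda\gamma_i)^k$ for all $k\ge0$. Then
\[
\sum_{k\ge0}\tilde a_k^2=\sum_{i,j}\frac{\alpha_i\alpha_j\gamma_i\gamma_j}{\lambda(\gamma_i+\gamma_j)-\lambda^2\gamma_i\gamma_j}
=\sum_{s\ge1}\lambda^{s-2}\sum_{i,j}\alpha_i\alpha_j\Big(\frac{\gamma_i\gamma_j}{\gamma_i+\gamma_j}\Big)^s\ge\frac{|\alpha|_*^2}\lambda,
\]
because entrywise integer powers of a positive semidefinite matrix are positive semidefinite. Put $a_k=0$ for $k\ge n$. Since $n\gamma_i\ge M$, and $1-\psi\le2^{-M}$ on $[0,M]$,
\[
\sum_{k\ge0}|a_k-\tilde a_k|\le|\alpha|_1(2^{-M}+e^{-\lambda M})/\lambda .
\]
By (i), this is $o(|\alpha|_*)$. The same argument applies with $\psi$ replaced by $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
By \eqref{eq_K}, there is a deterministic $\alpha$ with $|\alpha|_1=1$, $\sum_i\alpha_i=0$ and $\sum_i\alpha_i\phi_j(\gamma_i)=0$ for all $j$. If some $x_1,\ldots,x_N$ achieve error at most $\eps$, then
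\begin{equation}\label{eq_small}
\Big|\sum_i\alpha_i\theta_n(\gamma_i)\Big|\le\eps .
\end{equation}
It remains to bound the probability of \eqref{eq_small}.

Let $u_n$ be the tapered run. By \eqref{eq_close}, $\max_i|\theta_n(\gamma_i)-u_n(\gamma_i)|\le\eps$ outside an event of probability $\eps$. By Lemma~\ref{lem_test}(ii) and \eqref{eq_size},
\[
\EE\Big[\Big|\sum_i\alpha_i(u_n-y_n)(\gamma_i)\Big|\mathbf 1_\Omega\Big]\le\ell^C\Lambda^{-1/2}|\alpha|_* .
\]
By Lemma~\ref{lem_test}(i), $\eps\le\ell^C|\alpha|_*/\Lambda$. Hence, outside an event of probability $\ell^C\Lambda^{-1/4}$, \eqref{eq_small} implies
\begin{equation}\label{eq_smalllin}
\Big|\sum_i\alpha_iy_n(\gamma_i)\Big|\le2\Lambda^{-1/4}|\alpha|_* .
\end{equation}
Since $\EE|\xi_1|^2>0$, some unit eigenvector $\mathbf e$ of $H$ has $\EE\langle\mathbf e,\xi_1\rangle^2>0$. Let $\lambda$ be its eigenvalue. Then
\[
\Big\langle\mathbf e,\sum_i\alpha_iy_n(\gamma_i)\Big\rangle=-\sum_{k=0}^{n-1}a_k(\alpha)\langle\mathbf e,\xi_{n-k}\rangle .
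\]
By Lemma~\ref{lem_test}(iii), this sum of independent centred variables has standard deviation at least $c|\alpha|_*$. Let $q=\min(p,3)$. By the Berry--Esseen theorem with $q$ moments (Petrov, 1995, Chapter~5), the Kolmogorov distance between the standardized sum and $N(0,1)$ is at most
\[
C\,\frac{\sum_k|a_k|^q}{(\sum_ka_k^2)^{q/2}}\le C(\ell/\Lambda)^{(q-2)/2}.
\]
So \eqref{eq_smalllin} has probability at most $C\Lambda^{-1/4}+C(\ell/\Lambda)^{(q-2)/2}$. Altogether, \eqref{eq_small} has probability at most $\Lambda^{-c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_adaptive}]
We condition on the internal randomness of the procedure. We use a standard fact, which follows by induction on the number of queries. Suppose that linear functionals of a standard Gaussian vector are chosen and observed sequentially. Given the observations, the vector is Gaussian, and its covariance is the projection onto the orthogonal complement of the chosen functionals. Below, $N$ is the number of queries, and $a(\alpha)=(a_k(\alpha))_k$ is defined with $\lambda=1$ and with $\psi$ replaced by $1$.

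(i) Up to a deterministic term, $\sum_i\alpha_i\theta_n(\gamma_i)$ equals $-\sum_ka_k(\alpha)\xi_{n-k}$. By \eqref{eq_K}, we can choose $\alpha$ as a function of the observations so that $|\alpha|_1=1$ and this functional is orthogonal to all $N$ queries. Conditionally, it is normal with variance $|a(\alpha)|^2\ge|\alpha|_*^2/4$. Success requires it to lie in a known interval of length $2\eps$. By Lemma~\ref{lem_test}(i), this has probability at most $C\eps/|\alpha|_*\le\ell^C/\Lambda$.

(ii) Let $\tilde\eps=\eps^{1/4}$, and let $\tilde\Lambda$ be the corresponding value of $\Lambda$. Let $W$ be a $d\times d$ matrix of independent standard normals, and put $Z=(W+W^\top)/\sqrt{2d}$. Let $\xi\sim N(0,I/d)$ be independent of $W$. Take $X=(Z,\xi)$, $\theta_0=0$ and
\[
g(\theta,X)=\tfrac12|\theta|^2+\tfrac12\tilde\eps\,\theta^\top Z\theta+\xi^\top\theta .
\]
For real $x$, the vector $Zx$ is centred Gaussian with covariance $(|x|^2I+xx^\top)/d$. So for small $\eps$ the assumptions hold with $\mu=r=1$, $L_p=L=2$ and $\sigma$ bounded in terms of $p$. Take $b=\gamma(p)/2$.

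Use the test nodes for accuracy $\tilde\eps$ and horizon $n-1$. They satisfy $\gamma_i\ge2\tilde\eps^2$. Since $N^*(\tilde\eps,n-1)=\ell^2/(8\pi^2)$, we have $K>N$. Let $\bar y(\gamma)=-\sum_{k=0}^{n-2}\gamma(1-\gamma)^k\xi_{n-1-k}$. Then $\sum_i\alpha_i\bar y(\gamma_i)=-\Xi a(\alpha)$, where $\Xi$ has $d$ rows and independent $N(0,1/d)$ entries. On a fixed subspace of dimension $K$, the smallest singular value of $\Xi$ is below $1-\sqrt{K/d}-t$ with probability at most $e^{-dt^2/2}$ (Davidson and Szarek, 2001, Theorem~II.13). Since $K/d\to0$, Lemma~\ref{lem_test} shows that, with probability tending to one,
\[
\Big|\sum_i\alpha_i\bar y(\gamma_i)\Big|\ge2\tilde\eps\tilde\Lambda^{1/2}|\alpha|_1\qquad\text{for all }\alpha .
\]
Moreover,
\[
\theta_{n-1}(\gamma)-\bar y(\gamma)=-\tilde\eps\sum_{k=1}^{n-1}\gamma(1-\gamma)^{n-1-k}Z_k\theta_{k-1}(\gamma)
\]
has $L^2$ norm at most $C\tilde\eps$. Its norm is therefore at most $\tilde\eps\tilde\Lambda^{1/2}$ at all nodes, outside an event of probability $C\ell^2/\tilde\Lambda$. So on an event in $\F_{n-1}$ whose probability tends to one,
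\begin{equation}\label{eq_indep}
\Big|\sum_i\alpha_i\theta_{n-1}(\gamma_i)\Big|\ge\tilde\eps|\alpha|_1\qquad\text{for all }\alpha .
\end{equation}

Now reveal $X_1,\ldots,X_{n-1}$ and $\xi_n$ to the algorithm. Each evaluation of $\nabla g(\cdot,X_n)$ then reveals the product of $Z_n$ with one vector. Let $P$ be the projection onto the orthogonal complement of these $N$ vectors. Since $K>N$, some $\alpha$ with $|\alpha|_1=1$ puts $\sum_i\alpha_i\theta_{n-1}(\gamma_i)$ in the range of $P$. By \eqref{eq_indep}, some node has $|x|\ge\tilde\eps$, where $x=P\theta_{n-1}(\gamma_i)$.

The vector $P\theta_n(\gamma_i)$ equals a known vector minus $\gamma_i\tilde\eps PZ_nx$. As functionals of $W_n$, the entries of $PZ_nP$ are orthogonal to the queries. Hence $P\theta_n(\gamma_i)$ is conditionally Gaussian, with covariance at least $(\gamma_i\tilde\eps|x|)^2P/d\succeq4\eps^2P/d$. By Anderson's inequality, it lies within $\eps$ of any given point with probability at most $\PP(\chi^2_{d-N}\le d/4)$. This tends to zero because $N\le d/2$.
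\end{proof}

\section{Additional References}

The backward limit used for Corollary~\ref{cor_smooth} is the standard construction for iterated random functions (Diaconis and Freedman, 1999). Differentiation through SGD was used for hyperparameter tuning by Maclaurin et al.\ (2015). Iutzeler et al.\ (2024) prove convergence of the derivatives with respect to parameters of the objective. Karras et al.\ (2024) reconstruct many averaging profiles after training from a few stored averages. There the parameter enters only through a linear filter of one trajectory, whereas the step size changes the trajectory itself.

Holomorphic extension in a parameter is a standard route to fast approximation of parametric equations (Cohen and DeVore, 2015). In the Gaussian location model, the stationary path is $\gamma$ times a power series in $1-\gamma$ with independent Gaussian coefficients. The role of Blaschke factors in conditioning such series is known from Peres and Vir\'ag (2005), and the decay of the singular values of the related Cauchy matrices from Beckermann and Townsend (2017). The Hardy space estimate \eqref{eq_hardy} is classical. The Gaussian conditioning in Theorem~\ref{thm_adaptive}(ii) follows the approach used in lower bounds for matrix--vector queries (Simchowitz et al., 2018).

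\end{document}
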